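# The relaxation time of a large car-sharing network with reservation and unbounded capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fayolle and Fricker studied the mean-field equations of a homogeneous car-sharing system in which users book a parking space on departure and stations have unbounded capacity. They gave the rate of convergence $v=\min(\mu,\lambda(1-\sqrt\beta)^2)$, where $\lambda$ is the demand per station, $1/\mu$ the mean travel time and $\beta$ the equilibrium probability of finding a car. We show that this rate cannot be improved for the underlying network of $N$ stations. Although the network is not reversible, its spectrum is real. When $N\to\infty$ and the number of cars per station has a finite positive limit, the spectral gap tends to $v$. The second term of the minimum carries a correction of order $N^{-2/3}$, which we compute. We then start the network with all cars travelling and boundedly many reservations per station. It is close to equilibrium in total variation at time $(1+\varepsilon)\log N/(2v)$. If a positive proportion of stations differ from the most common initial load, it is still far from equilibrium at time $(1-\varepsilon)\log N/(2v)$. The last section gives the limiting gap of a related model with finite capacity and no reservation.

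## 1 Introduction

This paper is about the time a large closed network needs to reach its stationary regime. For a model motivated by the Autolib' system, Fayolle and Fricker [6] first let the number $N$ of stations tend to infinity. Their Theorem 2.3 states that, if all cars are initially travelling, the proportion $b(t)$ of stations holding a car satisfies $b(t)=\beta+O(e^{-vt})$. They interpret $1/v$ as the relaxation time of the system.

This estimate is one-sided and concerns one average in the limiting equations. It leaves room for the network to relax faster than at rate $v$. The network could also relax more slowly, since it has states, such as a positive fraction of the fleet parked at one station, which the limit does not see. We prove that $v$ is asymptotically its exact rate. The proofs do not use the theorem of [6].

The closest earlier work concerns the constant-rate zero-range process, which corresponds to instantaneous trips. Morris [10] found its spectral gap on the complete graph up to constant factors, and Hermon and Salez [8] extended this estimate to doubly stochastic routing. Merle and Salez [9] proved a worst-case cutoff at a time of order $N$, and showed that states with no macroscopic pile mix in time $o(N)$. For entropy estimates in that model, see Cao and Jabin [3]. Here we need exact constants, for a non-reversible network with two types of particles.

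### 1.1 The particle model

There are $N$ stations of unbounded capacity and $M=M_N$ cars. Users arrive at each station at rate $\lambda$, and leave if they find no car. A user who finds a car takes it and reserves a space at a uniformly chosen station. The trip lasts an exponential time with parameter $\mu$, after which the reservation turns into a parked car.

### 1.2 A queueing description

Each station is a tandem: an infinite-server queue of reservations feeds a single-server queue of cars. If destinations are not recorded, the travelling cars form one infinite-server queue, which we call the *pool*. The resulting *pooled network* is reversible. Both main proofs pass through it.

### 1.3 Main outcomes

- Section 2 states the two main theorems, on the spectral gap and on the time to reach equilibrium.
- Section 3 expresses the spectrum in terms of pooled networks and computes the asymptotics of the gap.
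- Section 4 compares the network with $N$ independent stations and proves the second theorem.
- Section 5 treats the model with finite capacity and no reservation.
- The Appendix collects estimates for one station with a time-dependent arrival rate.

## 2 The network in the unbounded capacity case

Let $R_i(t)$ and $V_i(t)$ be the numbers of reservations and parked cars at station $i$. Write $|k|=\sum_i k_i$. The process $(R,V)$ lives on $\mathcal S^N=\{(r,k)\in\mathbb N^{2N}:|r|+|k|=M\}$ and has generator
$$
G^Nf(r,k)=\frac\lambda N\sum_{i,j}1_{k_i>0}\big[f(r+e_j,k-e_i)-f(r,k)\big]+\mu\sum_i r_i\big[f(r-e_i,k+e_i)-f(r,k)\big].
$$
It is a closed Jackson network, with invariant law $\Pi^N(r,k)\propto\prod_i\rho^{r_i}/r_i!$, where $\rho=\lambda/\mu$. Its *spectral gap* $v_N$ is the smallest real part of a nonzero eigenvalue of $-G^N$.

We assume throughout that $U_N=M_N/N\to U\in(0,\infty)$. For $u\ge0$, define $\beta(u)\in[0,1)$ and $c(u)$ by
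$$
u=\rho\beta(u)+\frac{\beta(u)}{1-\beta(u)},\qquad c(u)=\lambda\big(1-\sqrt{\beta(u)}\big)^2. \tag{2.1}
$$
The function $\beta(\cdot)$ is increasing and concave. Set $\beta=\beta(U)$, $\beta_N=\beta(U_N)$ and $c_N=c(U_N)$. The rate of [6] is
$$v=\min(\mu,c(U)).$$

### 2.1 Results

Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2.1.** *Let $\lambda,\mu>0$.*

*(i) For all $N\ge2$ and $M\ge1$, the eigenvalues of $G^N$ are real, and $-\mu$ is one of them.*

*(ii) As $N\to\infty$,*
$$
v_N=\min\Big(\mu,\ c_N+(\sigma+o(1))N^{-2/3}\Big),\qquad \sigma=\omega\,(\lambda\sqrt\beta)^{1/3}\,|c'(U)|^{2/3},
$$
*where $|c'(U)|=\lambda(\beta^{-1/2}-1)/(\rho+(1-\beta)^{-2})$. In particular, $v_N\to v$.*

As in [6], we next start with reservations only.

**Assumption H1.** For all $i$, $V_i(0)=0$ and $R_i(0)=r_i^0$. The $r_i^0$ are deterministic and bounded by an integer $A$ independent of $N$.

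**Assumption H2.** $\displaystyle\limsup_{N\to\infty}\max_j\frac1N\#\{i:r_i^0=j\}<1$.

When $U$ is not an integer, H1 implies H2. Let $d_N(t)$ be the total variation distance between the law of $(R(t),V(t))$ and $\Pi^N$.

**Theorem 2.2.** *Let $t_N=\log N/(2v)$ and $\varepsilon\in(0,1)$.*

*(i) Under H1, $d_N(t_N+\varepsilon t_N)\to0$.*

*(ii) Under H1 and H2, $d_N(t_N-\varepsilon t_N)\to1$. This remains true if one observes only which stations hold a car.*

*(iii) If $\mu<c(U)$, then in (i) and (ii) the term $\varepsilon t_N$ can be replaced by any sequence $s_N\to\infty$ with $s_N\le t_N$.*

Thus, under H1 and H2, the network has a cutoff at $t_N$. This is the time one expects for $N$ independent components relaxing at rate $v$ (see [1]).

**Remark 2.3.** These lower bounds concern the network. Lemma A.1(iii) gives their counterpart for individual stations in the mean-field equations. We do not claim that $v$ is optimal for the single average $b(t)$, in which contributions of different stations may cancel.

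Below, $C$ denotes a positive constant that may change from line to line. It may depend on the model and on parameters fixed beforehand, but not on $N$, the time or the station. Asymptotic estimates are understood for $N$ large enough.

## 3 Proof of Theorem 2.1

We first reduce the spectrum to that of pooled networks. We then bound their gap by the decay rate of a busy period at one station. Averaging out the other stations leaves a one-dimensional problem, whose scaling limit is the Airy equation.

### 3.1 Subsidiary networks

Let $n\in\{N-1,N\}$ and $0\le m\le M$. On $\{k\in\mathbb N^n:|k|\le m\}$, put $D_if(k)=f(k+e_i)-f(k)$ and
$$
I(k)=\frac\mu N(m-|k|),\qquad L_{n,m}f(k)=\sum_{i=1}^n\Big[I(k)D_if(k)-\lambda1_{k_i>0}D_if(k-e_i)\Big].
$$
Here $I$ is the rate at which the pool sends cars to a given station. This generator is reversible for the law proportional to $(N\rho)^{-|k|}/(m-|k|)!$. We denote expectation under that law by $\langle\cdot\rangle$ and, for $m\ge1$, the gap by $\gamma_{n,m}$. The Dirichlet form is $\mathcal E=\sum_i\mathcal E_i$, with $\mathcal E_i(f)=\langle I(D_if)^2\rangle$. All estimates in this section are uniform in $n$ and $m$.

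For $z>0$ we have $(x-y)^2\ge(1-z)x^2+(1-1/z)y^2$. By detailed balance, every positive sequence $(z_l)_{l\ge0}$ therefore gives
$$
\mathcal E_i(f)\ge\Big\langle f^2\Big[I(1-z_{k_i})+\lambda1_{k_i>0}\big(1-1/z_{k_i-1}\big)\Big]\Big\rangle. \tag{3.1}
$$
Such test sequences are a classical tool for birth and death processes [5].

### 3.2 Reduction to pooled networks

**Proposition 3.1.** *For $N\ge2$ and $M\ge1$,*
$$
\operatorname{spec}G^N=\bigcup_{j=0}^M\big(\operatorname{spec}L_{N,M-j}-j\mu\big),\qquad v_N=\min(\mu,\gamma_{N,M}).
$$
*Moreover, on centred functions in $L^2(\Pi^N)$, the operator $e^{tG^N}$ has norm at most $e^{-v_Nt/2}$.*

*Proof.* Encode a measure $p$ on $\mathcal S^N$ by the polynomials $F_k(x)=\sum_rp(r,k)x^r$, which are homogeneous of degree $M-|k|$. The forward operator of $G^N$ sends this family to
$$
\lambda\bar x\sum_iF_{k+e_i}+\mu\sum_i\partial_{x_i}F_{k-e_i}-\Big(\lambda\#\{i:k_i>0\}+\mu(M-|k|)\Big)F_k,
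$$
where $\bar x=N^{-1}\sum_ix_i$ and terms with an inadmissible index are zero.

Use the variables $\bar x$ and $y_i=x_i-x_N$ for $i<N$. Then $\partial_{x_i}$ equals $N^{-1}\partial_{\bar x}$ plus a constant combination of the derivatives in $y$. These derivatives lower the degree in $y$, and all other terms preserve each monomial in $y$. The operator is therefore block triangular.

For a monomial $y^\alpha$ of degree $j$, the diagonal block acts on families $F_k=a(k)y^\alpha\bar x^{M-j-|k|}$. Its action on $a$ is the forward operator of $L_{N,M-j}-j\mu$. This gives the spectrum and the formula for $v_N$.

Deleting the derivatives in $y$ does not change the spectrum, and amounts to replacing $\partial_{x_i}$ by $N^{-1}\sum_j\partial_{x_j}$. The result is the generator of a chain with the moves
$$
(r,k)\to(r+e_j,k-e_i)\ \text{ at rate }\tfrac\lambda N1_{k_i>0},\qquad (r,k)\to(r-e_j,k+e_i)\ \text{ at rate }\tfrac\mu Nr_j.
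$$
This chain is reversible for $\Pi^N$ and has gap $v_N$. Moves of the first kind make up half of its Dirichlet form, and they have the same rates in $G^N$. Hence $-\Pi^N(fG^Nf)\ge\frac12v_N\operatorname{Var}f$, which gives the norm bound. ∎

Since each $L_{N,m}$ is reversible, Theorem 2.1(i) follows.

### 3.3 Comparison with a busy period

For the network $L_{n,m}$, define
$$
\kappa_{n,m}=\min\big\{\mathcal E(f)+\lambda\langle f^21_{k_1=0}\rangle:\ \langle f^2\rangle=1\big\}\le\lambda .
$$
This is the decay rate of the probability that no user has yet found station 1 empty. The next lemma commutes a gradient with the generator, in the spirit of [2, 4].

**Lemma 3.2.** *For $m\ge1$, $\gamma_{n,m}\ge\kappa_{n,m-1}$.*

*Proof.* Parking one more car lowers $I$ by $\mu/N$. A direct computation gives, on $\{|k|\le m-1\}$,
$$
D_iL_{n,m}f=\big(L_{n,m-1}-\lambda1_{k_i=0}\big)D_if-\frac\mu N\sum_jD_jf. \tag{3.2}
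$$
Let $f$ be an eigenfunction with eigenvalue $-\gamma_{n,m}$. The functions $g_i=D_if$ are not all zero. Multiply (3.2) by $-g_i$, sum over $i$, and integrate against the invariant law of $L_{n,m-1}$:
$$
\gamma_{n,m}\sum_i\langle g_i^2\rangle=\sum_i\Big[\mathcal E(g_i)+\lambda\langle g_i^21_{k_i=0}\rangle\Big]+\frac\mu N\Big\langle\Big(\sum_ig_i\Big)^2\Big\rangle.
$$
The last term is nonnegative. By symmetry, the $i$-th bracket is at least $\kappa_{n,m-1}\langle g_i^2\rangle$. ∎

### 3.4 Fluctuations of the pool

Put $u=m/N$ and $W=I-\lambda\beta(u)$. The function $W$ is uniformly bounded.

**Lemma 3.3.** *Let $\varepsilon>0$. For $N$ large and all $f$,*
$$\langle f^2W\rangle\le\varepsilon\big(\langle f^2\rangle+\mathcal E(f)\big).$$

*Proof.* Let $\beta^+=\beta(u)+\varepsilon/(4\lambda)$, taking $\varepsilon$ so small that $\beta^+$ stays away from 1. On $\Gamma=\{I\ge\lambda\beta^+\}$ we have $|k|\le N(u-\rho\beta^+)$. For any integer $J\ge1$, at most $m/J$ stations hold $J$ cars or more. Hence, on $\Gamma$,
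$$
\sum_i\big[I\min(k_i+1,J)-\lambda\min(k_i,J)\big]\ge\lambda\Big[\beta^+\Big(n-\frac mJ\Big)-(1-\beta^+)N(u-\rho\beta^+)\Big].
$$
By (2.1), $\beta^+/(1-\beta^+)+\rho\beta^+-u\ge\varepsilon/(4\lambda)$. So the right side is at least $N/C$ for a large fixed $J$.

Sum (3.1) over $i$, with $z_l=1-\eta\min(l+1,J)$. The term of first order in $\eta$ is $\eta$ times the sum above, and the remainder is $O(N\eta^2J^2)$. Fixing $\eta$ small, we obtain
$$\mathcal E(g)\ge N\langle g^2\rangle/C\qquad\text{for all $g$ supported in }\Gamma.$$

Take $g=\chi(W)f$, where $\chi$ is Lipschitz with values in $[0,1]$, vanishes below $\varepsilon/4$ and equals 1 above $\varepsilon/2$. The jumps of $W$ have size $\mu/N$, so $\mathcal E(g)\le2\mathcal E(f)+C\langle f^2\rangle/N$. Therefore
$$\langle f^21_{W\ge\varepsilon/2}\rangle\le \frac CN\big(\mathcal E(f)+\langle f^2\rangle\big),$$
and the lemma follows because $W$ is bounded. ∎

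**Lemma 3.4.**

*(i) For $m\ge1$, $\gamma_{n,m}\ge c_N-o(1)$.*

*(ii) $\langle W\rangle=O(1/N)$ and $\langle W^2\rangle=O(1/N)$.*

*(iii) For each $\varepsilon>0$ there is $C$ such that $\langle f^2W\rangle\le\varepsilon\mathcal E(f)+C\langle f^2\rangle/N$ for all $f$.*

*Proof.* (i) Let $f$ be the minimizer defining $\kappa_{n,m}$, so that $\mathcal E(f)\le\lambda$. Use (3.1) with $i=1$ and $z_l=\beta_N^{-1/2}$. Since $I-\lambda\beta_N\le W$, we get
$$\kappa_{n,m}\ge c_N-(\beta_N^{-1/2}-1)\langle f^2W\rangle.$$
Now apply Lemmas 3.3 and 3.2.

(ii) For $m=0$ we have $W=0$, so let $m\ge1$. By (i), $\operatorname{Var}I\le C\mathcal E(I)=O(1/N)$. The generator sends $\sum_ik_i(k_i+1)/2$ to $I(|k|+n)-\lambda|k|$, which thus has mean zero. As $|k|/N=u-I/\mu$, this gives $\langle\Psi(I)\rangle=O(1/N)$, where
$$
\Psi(x)=x-(\lambda-x)\Big(u-\frac x\mu\Big)=\big(x-\lambda\beta(u)\big)\Big(1+\rho-\rho\beta(u)+u-\frac x\mu\Big).
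$$
Since $\Psi$ is quadratic, also $\Psi(\langle I\rangle)=O(1/N)$. The last factor is at least 1 for $x\le\mu u$, so $\langle W\rangle=O(1/N)$. The variance bound then controls $\langle W^2\rangle$.

(iii) Write $f=\langle f\rangle+g$, so that $\langle g^2\rangle\le C\mathcal E(f)$ by (i). By (ii) and the Cauchy–Schwarz inequality,
$$
\langle f^2W\rangle\le \frac CN\langle f\rangle^2+C|\langle f\rangle|\sqrt{\mathcal E(f)/N}+\langle g^2W\rangle.
$$
Apply Young's inequality to the second term and Lemma 3.3, with a smaller $\varepsilon$, to the third. ∎

### 3.5 The Airy correction

Set $s=\sqrt{\beta_N}$, $h=\big(|c'(U_N)|/(\lambda sN)\big)^{1/3}$ and $x_l=(l+1)h$. Then
$$
\lambda\beta'(U_N)\Big(\frac1s-1\Big)\frac{l+1}N=|c'(U_N)|\frac{l+1}N=\lambda sh^2x_l. \tag{3.3}
$$
By Proposition 3.1, it remains to prove
$$
\gamma_{N,M}=c_N+\lambda sh^2(\omega+o(1)). \tag{3.4}
$$

**Lower bound.** Fix a small $\varepsilon>0$, and put $\psi(x)=\mathrm{Ai}(x-\omega+\varepsilon)+\eta$ for $x\ge0$. The Airy term is positive on $[0,\infty)$, and $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. Hence, for $\eta>0$ small enough,
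$$
-\psi''+x\psi\ge(\omega-2\varepsilon)\psi\qquad\text{on }[0,\infty). \tag{3.5}
$$
Also $\psi\ge\eta$, and each derivative of $\psi$ is bounded. Thus
$$z_l=\frac{\psi(x_{l+1})}{s\,\psi(x_l)}=\frac1s+O(h)$$
uniformly in $l$. In particular $1\le z_l\le C$.

In the network $L_{N,M-1}$, bound $\mathcal E_1$ by (3.1). Given $k_1=l$, the other stations have the invariant law of $L_{N-1,M-1-l}$. The form $\sum_{i\ge2}\mathcal E_i$ is the average over $l$ of the corresponding Dirichlet forms. Applying Lemma 3.4(iii) for each $l$ gives
$$
\kappa_{N,M-1}\ge\min_{0\le l<M}\Big[\lambda-\frac{\lambda1_{l>0}}{z_{l-1}}-\lambda\beta\Big(U_N-\frac{l+1}N\Big)(z_l-1)\Big]-\frac CN.
$$
By concavity of $\beta(\cdot)$, the bracket is at least
$$
c_N-\lambda s\,\frac{\psi(x_l+h)+\psi(x_l-h)-2\psi(x_l)}{\psi(x_l)}+\lambda\beta'(U_N)\frac{l+1}N(z_l-1).
$$
For $l=0$ this uses $\psi(0)\ge0$. By (3.3), the last expression equals
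$$
c_N+\lambda sh^2\Big[-\frac{\psi''(x_l)}{\psi(x_l)}+x_l+O\big(h(1+x_l)\big)\Big].
$$
The new bracket is at least $\omega-2\varepsilon-o(1)$, uniformly in $l$. For bounded $x_l$ this is (3.5). For large $x_l$, the term $x_l$ dominates because $\psi''/\psi$ is bounded. Lemma 3.2 now gives the lower bound in (3.4).

**Upper bound.** Restrict the variational formula for $\gamma_{N,M}$ to functions of $k_1$. This yields the gap of the birth and death chain on $\{0,\dots,M\}$ with death rate $\lambda$ and birth rates
$$\bar I_l=\langle I\mid k_1=l\rangle=\lambda\beta(U_N-l/N)+O(1/N),$$
where we used Lemma 3.4(ii).

Take differences in the eigenvalue equation of this chain and symmetrize. Its gap is then the least eigenvalue of the tridiagonal matrix indexed by $0\le l<M$, with diagonal entries $\lambda+\bar I_l$ and entries $-(\lambda\bar I_{l+1})^{1/2}$ between $l$ and $l+1$.

Let $\psi\in C_c^\infty(0,\infty)$ be nonzero. At the vector $(\psi(x_l))_l$, the quadratic form of the matrix is
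$$
\sum_l\Big(\lambda+\bar I_l-\sqrt{\lambda\bar I_l}-\sqrt{\lambda\bar I_{l+1}}\Big)\psi(x_l)^2+\sum_l\sqrt{\lambda\bar I_{l+1}}\,\big(\psi(x_{l+1})-\psi(x_l)\big)^2.
$$
Only indices $l=O(N^{1/3})$ contribute. For these, the first coefficient is $c_N+\lambda sh^2x_l+O(1/N)$ and the second is $\lambda s+o(1)$. Hence
$$
\gamma_{N,M}\le c_N+\lambda sh^2\Big(\frac{\int(\psi'^2+x\psi^2)}{\int\psi^2}+o(1)\Big).
$$
The infimum of the quotient is the first Dirichlet eigenvalue of $-\partial_x^2+x$ on $(0,\infty)$, which is $\omega$. This proves (3.4) and Theorem 2.1. ∎

## 4 Proof of Theorem 2.2

Assume H1. We show that, for times of order $\log N$, the network stays at bounded relative entropy from a system of independent stations. Both bounds are deduced from this fact. We call $w>0$ *admissible* if $w<v$, or if $w=\mu<c(U)$.

### 4.1 Independent stations

Call a trip *old* if it was under way at time 0, and *new* otherwise. Let $O_i(t)$ count the unfinished old trips to station $i$. From now on, the pool consists of the $P=M-|O|-|V|$ unfinished new trips, and $I=\mu P/N$.

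The destination of a new trip plays no role before it ends. Hence $(O,V)$ is a Markov chain, with three moves at station $i$:

- an old trip ends, at rate $\mu O_i$;
- a new trip ends, at rate $I$;
- a car leaves, at rate $\lambda1_{V_i>0}$.

Let $\mathcal L$ be its generator and $\nu_t$ its law. Given $(O(t),V(t))$, the vector $R(t)-O(t)$ is obtained by spreading the pool independently and uniformly over the stations.

Replacing $I$ by a deterministic rate $\delta(t)$ gives independent stations $(O_i,\tilde V_i)$. Let $q_i(o,l)$ be their laws at time $t$, and $Q_t$ the product of these laws. We choose $\delta$ by
$$
\delta'=\mu(\lambda b-\delta),\quad\delta(0)=0,\qquad b=\frac1N\sum_ib_i,\quad b_i(t)=\mathbb P(\tilde V_i(t)>0). \tag{4.1}
$$
This is the mean-field dynamics of [6], started from the empirical initial law. Together with the forward equations for the $q_i$, it is a locally Lipschitz equation in $\ell^1$ which preserves probability vectors and the bounds $0\le\delta\le\lambda$. It thus has a unique global solution. Differentiation gives the conservation law
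$$
\frac{\delta(t)}\mu+\frac1N\sum_i\mathbb E\big(O_i(t)+\tilde V_i(t)\big)=U_N. \tag{4.2}
$$

We write $H(\cdot\,|\,\cdot)$ for relative entropy.

**Lemma 4.1.** *For all $t\ge0$,*
$$\|I(t)-\delta(t)\|_{L^4}\le C(1+t)^2N^{-1/2},\qquad H(\nu_t|Q_t)\le C(1+t)^5.$$

*Proof.* Give the two systems the same old trips and the same users. At each station, let new trips end simultaneously in both at rate $\min(I,\delta)$. Put
$$
D_\pm=\sum_i(V_i-\tilde V_i)^\pm,\qquad \xi=\sum_i\big[O_i+\tilde V_i-\mathbb E(O_i+\tilde V_i)\big].
$$
By (4.2),
$$
N(I-\delta)=\mu(D_--D_+-\xi). \tag{4.3}
$$

Common events increase neither $D_+$ nor $D_-$. An arrival in the network alone can increase $\max(D_+,D_-)$ only if $D_+\ge D_-$. In that case, (4.3) bounds the total rate $N(I-\delta)^+$ of such arrivals by $\mu|\xi|$. The symmetric statement holds for arrivals in the independent system alone, and only one of the two kinds is possible at a given time.

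So the number $Z$ of upward jumps of $\max(D_+,D_-)$ has a compensator $\Lambda_t\le\mu\int_0^t|\xi_s|\,ds$, and
$$N|I-\delta|\le\mu(Z+|\xi|).$$
We have $\mathbb E(Z-\Lambda)^2=\mathbb E\Lambda$ and, by the Burkholder–Rosenthal inequality, $\mathbb E(Z-\Lambda)^4\le C(\mathbb E\Lambda^2+\mathbb E\Lambda)$. The terms of $\xi_t$ are independent and centred, with $L^4$ norms at most $C(1+t)$. Thus $\|\xi_t\|_{L^4}\le C\sqrt N(1+t)$, and the first estimate follows.

For $t\le1$ we need a finer bound. The variable $O_i+\tilde V_i-r_i^0$ is the number of new arrivals minus the number of departures. The first number is Poisson with mean $O(t^2)$. The second is at most the number of users, and vanishes unless some trip has ended at $i$. That event is independent of the users and has probability $O(t)$. Hence $\mathbb E\xi_t^2\le CNt^2$, and so $\mathbb E(I-\delta)^2\le Ct^2/N$.

The two systems differ only in the rate of new arrivals. Girsanov's formula for jump processes gives
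$$
H(\nu_t|Q_t)\le N\,\mathbb E\int_0^t\Big(I\log\frac I\delta-I+\delta\Big)ds\le N\int_0^t\frac{\mathbb E(I-\delta)^2}{\delta}\,ds.
$$
The bound $\delta(s)\ge\min(s,1)^2/C$ of Lemma A.1(i) completes the proof. ∎

### 4.2 A uniform entropy bound

We improve Lemma 4.1 by Yau's relative entropy method [12], with a reference measure that also accounts for the pool. Let $p_t$ be the Poisson law with mean $N\delta(t)/\mu$. On the state space of $(O,V)$, define for $t\ge1$
$$
m_t(o,k)=\sqrt N\,Q_t(o,k)\,p_t(M-|o|-|k|),\qquad \mathcal H(t)=\sum\nu_t\log\frac{\nu_t}{m_t}.
$$
The measure $m_t$ is not normalized. It satisfies $m_t\le CQ_t$, since $\max p_t\le C/\sqrt N$.

**Proposition 4.2.** *Fix $B>0$. For $1\le t\le B\log N$, we have $\mathcal H(t)\le C$, and therefore $H(\nu_t|Q_t)\le C$.*

*Proof.* Stirling's formula gives $-\log(\sqrt Np_t(P))\le C+CN(I-\delta)^2$. Hence $\mathcal H(1)\le C$ by Lemma 4.1.

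The function $f=\nu_t/m_t$ is positive, and $f\,\mathcal L\log f\le\mathcal Lf$. It follows that
$$
\mathcal H'(t)\le\mathbb E_{\nu_t}\Big[\frac{m_t\mathcal L-\partial_tm_t}{m_t}\Big].
$$
Put $\phi_i=q_i(o_i,k_i+1)/q_i(o_i,k_i)$. The Poisson weights satisfy
$$
\frac{\mu(P+1)}N\,\frac{p_t(P+1)}{p_t(P)}=\delta,\qquad\frac{p_t(P-1)}{p_t(P)}=\frac I\delta .
$$
Comparing the two forward equations term by term, and using (4.1), we find
$$
\frac{m_t\mathcal L}{m_t}-\frac{\partial_tQ_t}{Q_t}=\Big(\frac I\delta-1\Big)\Big(\lambda\sum_i\phi_i-N\delta\Big),\qquad
\partial_t\log p_t(P)=N\Big(\frac I\delta-1\Big)(\lambda b-\delta).
$$
Consequently
$$
\mathcal H'(t)\le\frac\lambda\delta\,\mathbb E_{\nu_t}\big[(I-\delta)Y\big],\qquad Y=\sum_i(\phi_i-b_i). \tag{4.4}
$$

Under $Q_t$ the terms of $Y$ are independent and centred. They are bounded, by Lemma A.1(ii). For an admissible $w$, Lemma A.1(i) gives
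$$
\operatorname{Var}_{Q_t}\phi_i\le C\,\mathbb E_{Q_t}|\phi_i-\beta_N|=C\sum_{o,l}|q_i(o,l+1)-\beta_Nq_i(o,l)|\le Ce^{-wt}.
$$

Now use the entropy inequality $\mathbb E_{\nu_t}F\le H(\nu_t|Q_t)+\log\mathbb E_{Q_t}e^F$ twice. Take first $F=Y^2/(CN)$, and then $F=\tau|Y|$ with $\tau=\min(1,e^{wt/2}/\sqrt N)$. The logarithm is bounded in both cases, by the estimates of Hoeffding and Bernstein respectively. Thus
$$
\mathbb E_{\nu_t}Y^2\le CN(1+t)^5,\qquad\mathbb E_{\nu_t}|Y|\le C(1+t)^5\big(1+\sqrt Ne^{-wt/2}\big).
$$
By Hölder's inequality and Lemma 4.1, (4.4) becomes
$$
\mathcal H'(t)\le C\|I-\delta\|_{L^4}\|Y\|_{L^2}^{1/2}\|Y\|_{L^1}^{1/2}\le C(1+t)^6\big(N^{-1/4}+e^{-wt/4}\big).
$$
The integral of the right side over $[1,B\log N]$ is bounded. ∎

We shall use the following consequence of the log-sum inequality. If $\nu$ is a probability measure, $m$ has bounded mass and $\sum\nu\log(\nu/m)\le C$, then every set $\Gamma$ satisfies
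$$
\nu(\Gamma)\log\frac1{m(\Gamma)}\le C. \tag{4.5}
$$

### 4.3 The upper bound

Let $w$ be admissible, and let $t=O(\log N)$ satisfy $Ne^{-2wt}\to0$. Set $\theta=\rho\beta_N/2$ and $\mathsf g(l)=(1-\beta_N)\beta_N^l$. Define $\alpha=\mathrm{Poisson}(\theta)\otimes\mathsf g$. Let $\alpha_i$ be the law of $(O_i(t)+X_i,\tilde V_i(t))$, where $X_i$ is an independent Poisson variable with mean $\delta(t)/\mu-\theta$.

The chi-square divergence of $\mathrm{Poisson}(\theta')$ from $\mathrm{Poisson}(\theta)$ is $e^{(\theta'-\theta)^2/\theta}-1$. It remains bounded if the first law is shifted by at most $A$. Decomposing $\alpha_i$ according to the value of $O_i$, Lemma A.1(i) therefore gives $\chi^2(\alpha_i|\alpha)\le Ce^{-2wt}$. Since $1+\chi^2$ is multiplicative over products,
$$
\Big\|\bigotimes_i\alpha_i-\alpha^{\otimes N}\Big\|_{TV}\to0. \tag{4.6}
$$

Spreading the pool over the stations maps $\nu_t$ to the law $\hat\nu$ of $(R(t),V(t))$, and maps $m_t$ to a measure $\hat m$. This operation does not increase relative entropy.

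By Poisson splitting, $\hat m$ can also be obtained from $\bigotimes_i\alpha_i$ as follows: add independent $\mathrm{Poisson}(\theta)$ reservations to all stations, restrict to $\mathcal S^N$, and multiply by $\sqrt N$. This linear map has bounded norm on $\ell^1$, because the total number added takes any given value with probability at most $C/\sqrt N$. It sends $\alpha^{\otimes N}$ to a multiple of $\Pi^N$. So (4.6) yields
$$\hat m(\Gamma)\le C\,\Pi^N(\Gamma)+o(1)$$
uniformly in $\Gamma$. By Proposition 4.2 and (4.5), $\Pi^N(\Gamma_N)\to0$ implies $\hat\nu(\Gamma_N)\to0$.

We finish with the spectral gap, as in [9, 11]. Let $a_N\to\infty$ and $\Gamma_N=\{\hat\nu>a_N\Pi^N\}$, so that $\Pi^N(\Gamma_N)\le1/a_N$. The restriction of $\hat\nu$ to the complement has a density of $L^2$ norm at most $\sqrt{a_N}$. Proposition 3.1 and Theorem 2.1 give
$$
d_N(t+a_N)\le\hat\nu(\Gamma_N)+\sqrt{a_N}\,e^{-v_Na_N/2}\longrightarrow0.
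$$

For (i), take $t=(1+\varepsilon/2)t_N$, $a_N=\varepsilon t_N/2$ and $w$ close to $v$. For (iii), monotonicity of $d_N$ allows us to assume $s_N\le t_N/2$. Then take $w=\mu$, $t=t_N+s_N/2$ and $a_N=s_N/2$.

### 4.4 The lower bound

Take a maximal family of disjoint pairs $(i,j)$ with $r_i^0>r_j^0$. The unpaired stations all have the same initial load, so H2 guarantees at least $N/C$ pairs. Define
$$
\Theta=\sum_{(i,j)}\big(1_{V_i>0}-1_{V_j>0}\big).
$$
Let $w=\mu$ or $w>c(U)$, and let $t\to\infty$ with $Ne^{-2wt}\to\infty$. By Lemma A.1(iii), the mean $\bar\Theta$ of $\Theta$ under $Q_t$ is at least $Ne^{-wt}/C$. Hence $\bar\Theta^2/N\to\infty$.

The variance of $\Theta$ under $Q_t$ is at most $N$, so $Q_t(\Theta\le\bar\Theta/2)\to0$. Proposition 4.2 and (4.5) then give $\nu_t(\Theta\le\bar\Theta/2)\to0$.

The law $\Pi^N$ is invariant under exchanging the two stations of any pair. The cross terms in $\Theta^2$ thus have mean zero, and $\Pi^N(\Theta^2)\le N$. So $\Pi^N(\Theta\le\bar\Theta/2)\to1$, and $d_N(t)\to1$.

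For (ii), take $t=(1-\varepsilon)t_N$ with $w$ equal or close to $v$. For (iii), take $w=\mu$ and $t=t_N-\min(s_N,t_N/2)$. This completes the proof of Theorem 2.2. ∎

## 5 A related system

Model 2 of [6], also studied in [7], has no reservation and stations of fixed capacity $K\ge1$. A car that finds its station full starts a new trip. The network is thus $L_{N,M}$ with arrivals at full stations suppressed. No rate of convergence is given for it in [6].

In this section, $\beta>0$ is the unique solution of $U=\rho\beta+\bar k$, where $\bar k$ is the mean of the law proportional to $\beta^l$ on $\{0,\dots,K\}$.

**Theorem 5.1.** *For all $\lambda,\mu,U>0$ and fixed $K$, the spectral gap of this network tends to*
$$
v^{(K)}=\lambda\Big(1+\beta-2\sqrt\beta\cos\frac\pi{K+1}\Big).
$$

*Proof.* Let $W=I-\lambda\beta$ and $\zeta_l=\beta^{-l-1}\sum_{j=0}^l(\bar k-j)\beta^j$. Then $\zeta_l\ge0$, $\zeta_{-1}=\zeta_K=0$ and $\beta\zeta_l-\zeta_{l-1}=\bar k-l$. With $M$ or $M-1$ cars, we obtain
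$$
\sum_i(I\zeta_{k_i}-\lambda\zeta_{k_i-1})=W\Big(\rho N+\sum_i\zeta_{k_i}\Big)+o(N).
$$
Inequality (3.1) remains valid when $z_K=1$. We can therefore repeat the proof of Lemma 3.3, with $z_l=1-\eta\zeta_l$ on $\{W\ge\varepsilon/4\}$ and $z_l=1+\eta\zeta_l$ on $\{W\le-\varepsilon/4\}$. This gives, for each $\varepsilon>0$ and $N$ large,
$$
\langle f^2|W|\rangle\le\varepsilon\big(\langle f^2\rangle+\mathcal E(f)\big). \tag{5.1}
$$

If we set $D_if=0$ on $\{k_i=K\}$, identity (3.2) holds on $\{k_i<K\}$. So the gap is at least the minimum $\kappa$ of Section 3.3, taken with $M-1$ cars over functions vanishing on $\{k_1=K\}$. For such functions, (3.1) with $i=1$ holds even with $z_{K-1}=0$, the term at $k_1=K$ being omitted. Take
$$
z_l=\frac{\sin((l+2)\vartheta)}{\sqrt\beta\,\sin((l+1)\vartheta)},\qquad0\le l<K,\quad\vartheta=\frac\pi{K+1}.
$$
Then $\lambda-\lambda1_{l>0}/z_{l-1}-\lambda\beta(z_l-1)=v^{(K)}$ for every $l<K$. By (5.1), $\kappa\ge v^{(K)}-C\varepsilon(1+\kappa)$, with $C$ independent of $\varepsilon$. This proves the lower bound.

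Taking $f=1$ in (5.1) shows that $\langle|W|\rangle\to0$. Detailed balance gives $\lambda\langle1_{k_1=l+1}\rangle=\langle I1_{k_1=l}\rangle$ for $l<K$. Hence the variance and the Dirichlet form of any fixed function of $k_1$ converge to those of the $M/M/1/K$ queue with rates $\lambda\beta$ and $\lambda$. That queue has gap $v^{(K)}$, which proves the upper bound. ∎

The model with both reservation and finite capacity is not covered. There, a reservation can block other users, so the reduction of Proposition 3.1 does not apply.

## Appendix A. A station with a time-dependent arrival rate

We consider the independent stations of Section 4.1, under H1. Recall that $\mathsf g(l)=(1-\beta_N)\beta_N^l$. Let $(x,y)=\sum_lx(l)y(l)/\mathsf g(l)$. The associated norm $\|\cdot\|$ dominates the $\ell^1$ norm. The use of tail probabilities in a weighted space is classical for such queues (see [13]).

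**Lemma A.1.**

*(i) We have $\delta(t)\ge\min(t,1)^2/C$. For admissible $w$ and all $t\ge0$,*
$$
|\delta(t)-\lambda\beta_N|+\|q_i(0,\cdot)-\mathsf g\|+\sum_{o\ge1}\|q_i(o,\cdot)\|\le Ce^{-wt}.
$$

*(ii) For $t\ge1$ and all $o,l$, we have $q_i(o,l+1)\le Cq_i(o,l)$.*

*(iii) Let $w=\mu$ or $w>c(U)$. If $r_i^0>r_j^0$, then $b_i(t)-b_j(t)\ge e^{-wt}/C$ for all $t\ge C$.*

*Proof of (i).* We first show that
$$
\delta(t)\to\lambda\beta\qquad\text{as }\min(N,t)\to\infty. \tag{A.1}
$$
Let $\bar\delta=\limsup\delta(t)$, all upper and lower limits being taken in this joint sense.

Suppose $\bar\delta<x<\lambda$. For $N$ large, every $\tilde V_i$ is dominated by one fixed queue, which has $A$ old trips and Poisson input of rate $\lambda$ up to a fixed time and of rate $x$ afterwards. That queue converges in law and in mean to the geometric distribution with parameter $x/\lambda$. Letting $x\downarrow\bar\delta$ gives
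$$
\limsup b\le\frac{\bar\delta}\lambda,\qquad\limsup\max_i\mathbb E\tilde V_i\le\frac{\bar\delta}{\lambda-\bar\delta}. \tag{A.2}
$$
The first bound also holds if $\bar\delta=\lambda$.

Take a sequence $(N,t)$ along which $\delta(t)\to\bar\delta$. By (4.1),
$$
\delta(t)=e^{-\mu s}\delta(t-s)+\int_0^s\mu e^{-\mu y}\lambda b(t-y)\,dy.
$$
With the first bound in (A.2), this forces $\delta(t-s)\to\bar\delta$, uniformly for $s$ in any bounded interval. For $0\le x<\bar\delta$, each $\tilde V_i(t)$ therefore eventually dominates an initially empty $M/M/1$ queue with input $x$, run for any fixed time. By (4.2), $U\ge\bar\delta/\mu+x/(\lambda-x)$, whence $\bar\delta\le\lambda\beta$.

The second bound in (A.2), inserted in (4.2), now gives $\liminf\delta\ge\lambda\beta$. This proves (A.1).

At least $M/A$ stations have an old trip, so $b(t)\ge(U_N/A)e^{-\lambda t}(1-e^{-\mu t})$. Together with (4.1) and (A.1), this gives the lower bound on $\delta$.

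We turn to the rate. Put $\Delta=\delta-\lambda\beta_N$. Let $S$ be the right shift, with $Sx(0)=0$. It has norm $\beta_N^{-1/2}$, and the left shift has norm $\beta_N^{1/2}$.

Condition on the end times of the old trips. The law of $\tilde V_i$ undergoes at most $A$ shifts. Between them it evolves under the sum of $\Delta(t)(S-1)$ and the forward operator of the $M/M/1$ queue with input $\lambda\beta_N$. The latter is self-adjoint and nonpositive. Hence
$$
\|q_i(o,\cdot)\|\le C\,\mathbb P(O_i(t)=o)\exp\Big(C\int_0^t|\Delta|\Big). \tag{A.3}
$$
By (A.1), for any fixed $\eta>0$ and all $o\ge1$, the right side is at most $Ce^{-(\mu-\eta)t}$.

Let $T_i(l)=\mathbb P(\tilde V_i>l)-\beta_N^{l+1}$, so that $\tilde V_i$ has law $\mathsf g+(S-1)T_i$. The forward equations become
$$
T_i'=-\mathcal BT_i+\Delta\,\mathsf g+\Delta(S-1)T_i+\mu\sum_oo\,q_i(o,\cdot), \tag{A.4}
$$
where
$$\mathcal Bx(l)=\lambda\big[(1+\beta_N)x(l)-\beta_Nx(l-1)-x(l+1)\big],\qquad x(-1)=0.$$
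The norms of the two shifts give $(x,\mathcal Bx)\ge c_N\|x\|^2$.

For the average $T=N^{-1}\sum_iT_i$, the conservation law (4.2) reads
$$\Delta=-\mu(T,\mathsf g)-\mu U_Ne^{-\mu t}.$$
Thus $\Delta\cdot(T,\mathsf g)\le Ce^{-\mu t}\|T\|$. Averaging (A.4) and pairing with $T$, we obtain
$$
\frac12\frac d{dt}\|T\|^2\le-(c_N-C|\Delta|)\|T\|^2+Ce^{-(\mu-\eta)t}\|T\|.
$$
By (A.1) and Gronwall's lemma, $\|T\|+|\Delta|\le Ce^{-wt}$ for every $w<v$. The same estimate follows for each $T_i$, on treating $\Delta\,\mathsf g$ as a source term in (A.4). With (A.3), this proves (i) for $w<v$.

In particular, $\int_0^\infty|\Delta|\le C$. If $\mu<c(U)$, we may therefore repeat the argument with $\eta=0$ and reach $w=\mu$. ∎

*Proof of (ii).* We first claim that
$$
\mathbb P\big(\tilde V_i(t)=l\mid O_i(t)=o\big)\ge1/C\qquad(t\ge1,\ l\le A,\ o\le r_i^0). \tag{A.5}
$$
Under the conditioning, the completed old trips have independent end times with a decreasing density on $[0,t]$. They all precede $t-1/2$ with probability at least $2^{-A}$.

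The queue fed by new trips alone is independent of these times. Its mean is at most $U_N$ by (4.2), and $\tilde V_i$ exceeds it by at most $A$. So, with probability at least $2^{-A-1}$, no old trip ends in $[t-1/2,t]$ and $\tilde V_i(t-1/2)\le A+2U_N$.

With probability at least $1/C$, the station then empties by time $t-1/4$, and afterwards receives exactly $l$ cars and no user. This proves (A.5), and hence (ii) for $l\le A$.

Next take $t=1$ and $l\ge A$. Put $l'=l-(r_i^0-o)\ge0$. The number $X$ of new arrivals is Poisson with mean at most $\lambda$, so
$$
\frac{q_i(o,l+1)}{q_i(o,l)}\le\frac{\mathbb P(X>l')}{e^{-\lambda}\,\mathbb P(X=l')}\le e^{2\lambda}.
$$

For a large $C$, the bounded function $y(o,l)=Cq_i(o,l)-q_i(o,l+1)$ is therefore nonnegative at $t=1$, and on $\{l=0\}$ for all $t\ge1$. For $l\ge1$ the forward equation is translation invariant in $l$, so
$$
\partial_ty(o,l)=\delta\,y(o,l-1)+\lambda y(o,l+1)+\mu(o+1)y(o+1,l-1)-(\delta+\lambda+\mu o)y(o,l).
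$$
The coefficients are bounded, and nonnegative off the diagonal. Hence $y$ stays nonnegative. ∎

*Proof of (iii).* Give stations $i$ and $j$ the same new arrivals, the same users and $r_j^0$ common old trips. Then $\tilde V_i\ge\tilde V_j$, and
$$b_i(t)-b_j(t)=\mathbb P\big(\tilde V_j(t)=0<\tilde V_i(t)\big).$$

For $w=\mu$, consider three independent events:

- station $j$ is in state $(0,0)$ at time $t-1$;
- no new car and no user comes in $[t-1,t]$;
- a given extra old trip to $i$ ends in $[t-1,t]$.

Together they imply $\tilde V_j(t)=0<\tilde V_i(t)$. By (i), their intersection has probability at least $e^{-\mu t}/C$ for $t\ge C$.

For $w>c(U)$, fix a small $\eta>0$. By (A.1), there is $t_0>0$ such that $|\delta-\lambda\beta|\le\eta$ on $[t_0,\infty)$. With probability at least $1/C$, all old trips end before $t_0/2$, no new car comes before $t_0$, and exactly $r_j^0$ users come before $t_0$, all after $t_0/2$. Then $\tilde V_j(t_0)=0<\tilde V_i(t_0)$.

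The same holds at time $t=t_0+\tau$ if the arrivals and users in $[t_0,t]$, read as up and down steps, form a Dyck path. Put $x=\sqrt{\lambda(\lambda\beta-\eta)}$. Counting Dyck paths by the Catalan numbers, this has probability at least
$$
e^{-(\lambda+\lambda\beta+\eta)\tau}\sum_{n\ge0}\frac{(x\tau)^{2n}}{n!\,(n+1)!}=\exp\big(-(\lambda+\lambda\beta+\eta-2x)\tau+o(\tau)\big).
$$
The rate $\lambda+\lambda\beta+\eta-2x$ tends to $c(U)$ as $\eta\to0$, which proves (iii). ∎
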